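# Random Learning Rates Make Nonsmooth Training Second-Order Polynomial-Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with ReLU units or hard routing is a discontinuous operator on real data. It is computable in second-order polynomial time ($\mathrm{FP}_2$) when a margin for every branch decision is supplied with the input. We ask where such a margin comes from in a long run, and show that a random learning rate provides it.

Consider a randomly initialized dense network with $D$ ReLU layers, arbitrary data, and arbitrary update directions. If each learning rate is perturbed independently by a relative amount $\varepsilon$, then with high probability the margin shrinks over $k$ steps by a factor no smaller than $(\varepsilon/16)^{Dk}$, up to a factor independent of $k$. Hence bounded runs of SGD or Adam, with $k$ in unary, can be certified in $\mathrm{FP}_2$ with high probability. We also determine the exact exponent. Among all random schedules in an interval with endpoint ratio $\chi$, the best guaranteed decay factor per step and layer is $(\sqrt\chi-1)/(\sqrt\chi+1)$. An exponential margin bound extends to every fixed analytic architecture with hard routing.

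The randomness must be renewed. If SGD holds each rate for $T$ steps, the worst-case precision is $k\,2^{\Theta(T)}$ bits. The lower bound uses a four-parameter network and holds simultaneously for all rates in any given compact interval.

## 1 Introduction

Backpropagation through a ReLU network makes a sign decision at every unit, and a wrong decision can change the update by a constant. A computation of the exact training trajectory must therefore resolve these signs, however coarse the requested output accuracy.

Maruyama (2026) analyzes training primitives in the framework of Kawamura and Cook (2012). He proves that ReLU derivatives and hard selection belong to $\mathrm{FP}_2$ once a margin $\gamma$ is supplied, with $\log(1/\gamma)$ counted as input length. In a run of $k$ steps, however, the optimizer produces the margin. The classification gives an efficient algorithm only if $\log(1/\gamma)$ is polynomial in $k$. This paper asks which randomness in training guarantees that.

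The closest results we know are qualitative. For almost every step size and initialization, SGD avoids the nondifferentiability set (Bolte and Pauwels, 2020; Bianchi et al., 2022), and its update map is nonsingular for piecewise analytic networks (Crăciun and Ghoshdastidar, 2025). These results give no lower bound on the margin. General anti-concentration inequalities lose the degree of a polynomial in the exponent (Carbery and Wright, 2001), and a preactivation after $k$ steps can have degree exponential in $k$. Doron-Arad and Mossel (2026) show that one exact ReLU backpropagation step takes polynomial time on rational inputs, but repeating it can multiply the bit length at every step.

Our first results show that independently drawn learning rates give $\log(1/\gamma)=O(k)$, for every optimizer and with no stability condition on the step size. An update moves along a line, on which each preactivation is a polynomial of low degree. Its value at learning rate zero is its value before the step, so a random rate is unlikely to reduce it by a large factor. We find the exact exponent and the optimal law of the rates, and extend the argument to analytic models with routing.

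We then show that random initialization and a rate drawn only once do not suffice. In exactly the setting of the almost-sure avoidance theorems, SGD can require exponentially many input bits. Table 1 summarizes the classification.

Sections 2 and 3 define the model. Sections 4–6 treat fresh learning rates, and Section 7 treats rates held for several steps. The appendices contain proofs, additional results, and further related work.

## 2 Complexity of random training runs

A name of a real number answers the query $1^p$ with a dyadic approximation of error at most $2^{-p}$. An $\mathrm{FP}_2$ machine runs in time bounded by a second-order polynomial in the length function of its names and the size of its discrete input. The class $\mathrm{FPSPACE}_2$ bounds space in the same way, including the query tape. Logarithms are natural unless indicated.

A *run* is a sequence

$$\theta_{t+1}=\theta_t-\eta_t d_t,\qquad 0\le t<k,$$

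where the direction $d_t$ is any measurable function of the preceding history. The rate $\eta_t$ is *fresh* if it is independent of that history. The *standard optimizers* are SGD, momentum, RMSProp, Adam, and AdamW, with the rate applied outside the buffers and a positive denominator offset where applicable.

There are $m$ samples, and the mini-batch indices are discrete input. For some $R\ge1$, the inputs satisfy $1/R\le\|x\|_\infty\le R$, and labels and rates are bounded by $R$. A run is *bounded* if $\|\theta_t\|_\infty\le R$ for all $t\le k$. The coordinates of $\theta_0$ are independent, with densities at most $\varrho\ge1$.

The bundle $\kappa$ contains the explicit architecture, batch indices, and rational hyperparameters. It also contains, in unary, the logarithms of $R$, $\varrho$, $1/\delta$, and $1/\varepsilon$, where $\delta$ is a failure probability and $\varepsilon$ a perturbation size. For computational statements, the loss gradient must be polynomial-time computable, with magnitude and Lipschitz constant $2^{\mathrm{poly}(|\kappa|)}$ on the relevant box. The square and cross-entropy losses qualify.

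**Definition 1 (Certifiable runs).** A family of random runs is *$\mathrm{FP}_2$-certifiable* if one $\mathrm{FP}_2$ machine, given $\kappa$, $1^k$, $1^n$, and names of the data, initialization, and rates, has two properties for every data set.

1. On every bounded run, it either reports failure or returns $\theta_k$ to error $2^{-n}$.
2. Outside an event of probability $2\delta$, it does not report failure on a bounded run.

No margin is supplied to this machine.

## 3 Dense ReLU model

The network has $L$ dense layers, either with or without biases. The first $D\ge1$ layers apply $\sigma(z)=\max(z,0)$, where $D\in\{L-1,L\}$. Let $U$ be the number of ReLU units, and set $\sigma'(0)=0$.

Fix an input and prescribe which units are active. Each ReLU preactivation then becomes a polynomial in $\theta$ of degree at most $D$. Call it *live* if it is not identically zero. It fails to be live exactly when there are no biases and some earlier layer is entirely inactive, which can be read from the pattern.

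Let $\mathcal P$ be the set of live polynomials over all inputs, units, and patterns. Then $|\mathcal P|\le mU2^U$. Put

$$H=\log\frac{2D\varrho R\,mU2^U}{\delta}=O\!\left(U+\log\frac{m\varrho R}{\delta}\right).$$

**Definition 2 (Margin of a run).** The margin $\gamma_k$ is the least absolute value of a live ReLU preactivation of the actual network, over $\theta_0,\dots,\theta_k$ and all training inputs.

In particular, $\gamma_k\ge\min_{t\le k}\min_{P\in\mathcal P}|P(\theta_t)|$.

**Lemma 1 (Initial margin).** *For $P\in\mathcal P$ and $0<\alpha\le1$, we have $\Pr(|P(\theta_0)|<\alpha^D/R)\le2D\varrho\alpha$. Hence $\min_{P\in\mathcal P}|P(\theta_0)|\ge e^{-DH}$ with probability at least $1-\delta$.*

## 4 Randomized training is second-order polynomial-time

The law of a rate enters only through a negative moment, for some $s>0$:

$$\sup_{\lambda\in\mathbb R}\mathbb E\,|1-\eta\lambda|^{-s}\le M. \tag{1}$$

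**Theorem 1 (Margins from fresh rates).** *Suppose the rates are fresh and satisfy (1). For every data set and every rule for choosing directions, with probability at least $1-2\delta$,*

$$\log(1/\gamma_k)\le DH+\frac Ds\,(k\log M+H).$$

*In particular, let $\bar\eta_t>0$ be any prescribed schedule, and draw $\eta_t$ uniformly from $[(1-\varepsilon)\bar\eta_t,\bar\eta_t]$, where $0<\varepsilon\le1$. Then, with the same probability,*

$$\log(1/\gamma_k)\le D\bigl(k\log(16/\varepsilon)+3H\bigr). \tag{2}$$

The theorem makes no assumption on the loss or the size of the iterates. It also covers exponentially small perturbations at polynomial cost.

**Theorem 2 (Second-order polynomial time).** *With the uniform perturbations of Theorem 1, runs of the standard optimizers on dense ReLU networks are $\mathrm{FP}_2$-certifiable, uniformly in depth, width, sample count, and $k$.*

*More generally, suppose $\log(1/\gamma_k)\le\Gamma$ on bounded runs outside an event of probability $2\delta$. Then the conclusion holds with $\lceil\Gamma\rceil$ as an additional unary input.*

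## 5 The optimal learning-rate law

Fix $I=[\eta_-,\eta_+]$ with $\eta_->0$ and $\chi=\eta_+/\eta_->1$. Call a law $\mu$ on $I$ *regular* if it satisfies (1) with $s=1/4$ and some finite $M$. Every bounded density is regular. Define

$$h(\mu)=\sup_{\lambda\in\mathbb R}\mathbb E_\mu\log\frac1{|1-\eta\lambda|},\qquad h_*=\log\frac{\sqrt\chi+1}{\sqrt\chi-1}.$$

Thus $h(\mu)$ is the convergence exponent of gradient descent on the most favorable one-dimensional quadratic. Let $\mu_*$ be the law under which $1/\eta$ has the arcsine distribution on $[1/\eta_+,1/\eta_-]$.

**Theorem 3 (Exact margin exponent).** *In (a) and (b), the rates are fresh with a common regular law $\mu$.*

*(a) For every data set and optimizer, with probability at least $1-2\delta$,*
$$\log(1/\gamma_k)\le D\bigl(kh(\mu)+C_\mu(\sqrt{kH}+H)\bigr).$$

*(b) For every $D$, there are runs with $k^{-1}\log(1/\gamma_k)\to Dh(\mu)$ almost surely. They arise from weight decay and, when $D=1$, also from full-batch gradient descent on the square loss.*

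*(c) The law $\mu_*$ is regular, and $h(\mu_*)=h_*$.*

*(d) Correlated schedules cannot improve on $h_*$. For every $c\in(0,h_*)$ there is $\delta_0>0$ such that, for every $k$ and every law on $I^k$, some run of the kind used in (b) has $\log(1/\gamma_k)\ge Dk(h_*-c)-O(1)$ with probability at least $\delta_0$.*

The law $\mu_*$ is known to accelerate gradient descent (Kalousek, 2017; Altschuler and Parrilo, 2024), and we use the same equalization identity as that work. There it maximizes the slowest convergence rate over a range of curvatures. Here it minimizes the fastest possible approach to an activation boundary over all optimizers.

## 6 Routing and Transformer blocks

Consider a fixed model and data set whose forward pass consists of real-analytic operations and finitely many comparisons. This includes softmax attention, GELU, and layer normalization with a positive offset, combined with ReLU, max-pooling, or top-$k$ routing. Once earlier outcomes are prescribed, each comparison tests the sign of an analytic function on $\mathbb R^N$. Let $\mathcal P$ be the finite set of these functions that are not identically zero, and define $\gamma_k$ as before.

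**Theorem 4 (Analytic decisions).** *Suppose the rates are fresh, lie in $[0,\eta_+]$, and have uniformly bounded densities. For all $R$ and $\delta$ there is a constant $C$, independent of $k$ and of the optimizer, with the following property. Outside an event of probability $2\delta$, every run with $\|\theta_t\|_\infty,\|d_t\|_\infty\le R$ has $\gamma_k\ge e^{-C(k+1)}$.*

If the primitives and their derivatives are polynomial-time computable, the proof of Theorem 2 makes this fixed model $\mathrm{FP}_2$-certifiable. The finitely many identically tied comparisons are built into the machine. We do not bound the dependence of $C$ on the model.

## 7 Schedule classification

Now divide the run into blocks of $T$ steps, and hold the rate constant within each block.

**Theorem 5 (Upper bound for held rates).** *Consider mini-batch SGD on a dense ReLU network with the square loss. If each block has a fresh rate satisfying (1), then with probability at least $1-2\delta$,*

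$$\log(1/\gamma_k)\le DH+\frac{D(2L)^{T-1}}{s}\Bigl(\lceil k/T\rceil\log\bigl((T+1)2^{TmU}M\bigr)+H\Bigr).$$

For the lower bound, use $f_\theta(x)=a\,\sigma(w\cdot x)$ with $w\in\mathbb R^3$ and the square loss. Put

$$K=\{\theta:\|\theta\|_\infty\le R_0,\ |a+w_1|\ge1/R_0\}.$$

Under any initialization with a density, $\Pr(\theta_0\in K)\to1$ as $R_0\to\infty$.

**Theorem 6 (Lower bound for all held rates).** *For every compact interval $I\subset(0,\infty)$ and every $R_0\ge1$, there are a finite data set and constants $T_0,c,C>0$ with the following property. Let $T\ge T_0$, let $k$ be a positive multiple of $T$, and put*

$$G=(k/T)\,2^{(T-T_0)/14}.$$

*There is one sequence of $k$ mini-batches of size two such that, for every choice of block rates in $I$ and almost every $\theta_0\in K$, the SGD iterates are bounded by $C$ and $0<\gamma_k\le2^{-G}$.*

*Moreover, there are two choices of one further sample, with names of linear length, such that any machine computing $\theta_{k+1}$ to error $c$ for both must request at least $G-C$ bits of that sample. The last rate may be any element of $I$.*

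Take $\Pr(\theta_0\in K)\ge0.9$ and $2\delta\le1/3$. A certifying machine then answers both instances with positive probability, so it must make the long query. Theorems 2, 5, and 6 therefore give worst-case precision $k\,2^{\Theta(T)}$ for this model. At fixed depth, blocks of length $O(\log k)$ permit polynomial time, while blocks of length $\omega(\log k)$ exclude even polynomial space.

**Table 1: Worst-case margins for a fixed, randomly initialized model.**

| Training rule | $\log(1/\gamma_k)$ | Certification |
|---|---|---|
| Fresh rates with regular law $\mu$ | $Dh(\mu)k+o(k)$ | $\mathrm{FP}_2$ |
| Fresh rates with law $\mu_*$ | $Dh_*k+o(k)$, optimal | $\mathrm{FP}_2$ |
| Fresh rates, analytic routing | $O(k)$ | $\mathrm{FP}_2$ |
| SGD, rate redrawn every $T$ steps | $k\,2^{\Theta(T)}$ | $\mathrm{FP}_2$ for $T=O(\log k)$ |
| SGD, rate drawn once | $2^{\Theta(k)}$ | outside $\mathrm{FPSPACE}_2$ |
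| Random initial buffers (Appendix B.1) | $O(k)$ | $\mathrm{FP}_2$ |

## 8 Conclusion

One fresh random scalar per step replaces the margin assumption in the complexity theory of nonsmooth training. Its optimal law is explicit, and holding it fixed increases the required precision exponentially in the holding time.

The positive results compute the run with the perturbed rates, and do not assert that it stays near the unperturbed run. The lower bound uses designed data and large steps. We have not determined the constant in $2^{\Theta(T)}$.

## A Proofs

### A.1 Margins from fresh rates

*Proof of Lemma 1.* The monomials of $P$ correspond to distinct active paths, so $P$ is affine in each variable. A path starting at input coordinate $j$ has coefficient $x_j$, and a path starting at a bias has coefficient $1$. Since the first layer is dense, some monomial of maximal degree has a coefficient of magnitude at least $1/R$.

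We claim that if a multi-affine $Q$ of degree $j$ has a degree-$j$ monomial with coefficient $c$, then $\Pr(|Q(\theta_0)|<|c|\alpha^j)\le2j\varrho\alpha$. This is clear for $j=0$. Otherwise write $Q=zQ_1+Q_0$ for a variable $z$ of that monomial. Conditional on the other variables, $\Pr(|Q|<\alpha|Q_1|)\le2\varrho\alpha$, and induction applies to $Q_1$.

This proves the first assertion. For the second, take $\alpha=\delta/(2D\varrho|\mathcal P|)$ and a union bound. □

*Proof of Theorem 1.* Fix $P\in\mathcal P$ and condition on the history before $\eta_t$. If $P(\theta_t)\ne0$, then

$$P(\theta_t-\eta d_t)=P(\theta_t)\prod_{i=1}^D(1-\eta\lambda_i)$$

for complex numbers $\lambda_i$, some possibly zero. Since $|1-\eta\lambda_i|\ge|1-\eta\operatorname{Re}\lambda_i|$, Hölder's inequality and (1) give

$$\mathbb E\left[\left|\frac{P(\theta_t)}{P(\theta_{t+1})}\right|^{s/D}\,\middle|\,\text{history}\right]\le M. \tag{3}$$

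Thus $P(\theta_t)$ is almost surely nonzero for all $t$, and

$$X_t=M^{-t}\,|P(\theta_0)/P(\theta_t)|^{s/D}$$

is a nonnegative supermartingale with $X_0=1$. The maximal inequality gives $\Pr(\sup_tX_t>e^H)\le e^{-H}\le\delta/|\mathcal P|$. A union bound, Lemma 1, and $M\ge1$ prove the first claim.

For the uniform law, rescale so that $\bar\eta_t=1$, and take $s=1/2$. If $\lambda\le1/2$, then $|1-\eta\lambda|^{-1/2}\le\sqrt2$. If $\lambda>1/2$, then

$$\mathbb E|1-\eta\lambda|^{-1/2}\le\frac{\sqrt2}{\varepsilon}\int_{-\varepsilon/2}^{\varepsilon/2}|r|^{-1/2}\,dr=\frac4{\sqrt\varepsilon}.$$

Taking $M=4/\sqrt\varepsilon$ gives (2). □

### A.2 Certified execution

*Proof of Theorem 2.* We use Lemma 4 of Maruyama (2026). Suppose a straight-line program has $A$ gates, and gate $j$ is $L_j$-Lipschitz on a box containing its exact arguments. If arguments are clipped to these boxes, and input and local errors are at most $2^{-p}$, then every value has error at most $(A+1)\prod_j(1+L_j)\,2^{-p}$.

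With the activation patterns prescribed, the unrolled run has polynomially many gates. On a bounded run, activations, adjoints, gradients, and buffers have magnitude $2^{\mathrm{poly}(k+|\kappa|)}$, uniformly over the patterns. The arithmetic and loss gates have Lipschitz constants of this size, since all denominators are bounded below in terms of the hyperparameters.

The square roots in RMSProp and Adam need separate treatment, because composing their moduli would double the precision at every step. Each root has the form $(\sum_{j\le t}c_jg_j^2)^{1/2}$, where the $g_j$ are past gradient coordinates, $c_j\ge0$, and $\sum_jc_j\le1$. Treat this expression as one gate. It is $1$-Lipschitz in the maximum norm and computable in polynomial time.

Let $\gamma=2^{-2\lceil\Gamma\rceil}\le e^{-\Gamma}$. Some $p=n+2\lceil\Gamma\rceil+\mathrm{poly}(k+|\kappa|)$ makes all errors at most $\min(2^{-n},\gamma/4)$ for the correct patterns. The machine processes units in execution order. A unit that is not live is set to zero. For a live unit, the machine reports failure if the approximate preactivation has magnitude below $\gamma/2$, and otherwise adopts its sign.

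By induction, every adopted sign is correct on a bounded run. No failure occurs when $\gamma_k\ge\gamma$. Clipping ensures the time bound on all runs. Finally, (2) supplies a polynomial $\Gamma$. □

### A.3 The exact exponent

*Proof of Theorem 3.* Let $J=[1/\eta_+,1/\eta_-]$ and $\xi_\lambda=-\log|1-\eta\lambda|$. Since $|1-\eta\lambda|=\eta|1/\eta-\lambda|$, projecting $\lambda$ onto $J$ can only increase $\xi_\lambda$. We may therefore take all suprema over $J$. There $\xi_\lambda\ge-\log\chi$, and regularity bounds $\mathbb Ee^{\xi_\lambda/4}$.

(a) For $0<s\le1/8$, Taylor's formula gives

$$e^{s\xi}\le1+s\xi+\tfrac12s^2\xi^2e^{\max(\xi,0)/8}.$$

Thus (1) holds with $\log M=sh(\mu)+O_\mu(s^2)$. Apply Theorem 1 with $s=\min(1/8,\sqrt{H/k})$.

(b) A regular law has no atoms, and the $\xi_\lambda$ are bounded in $L^2$. Hence $\lambda\mapsto\mathbb E\xi_\lambda$ is continuous on $J$. Choose a maximizer $\lambda$, and put $\pi_t=\prod_{j<t}(1-\eta_j\lambda)$.

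For $D=1$, train $\sigma(wx)$ on the inputs $\pm\sqrt{2\lambda}$ with zero labels, starting uniformly in $[0,1]$. The mean of the two half-squared errors is $\lambda w^2/2$, so $w_t=\pi_tw_0$.

For general $D$, use a bias-free network of width two, the input $1$, a constant loss, and weight decay $\lambda$. Then $\theta_t=\pi_t\theta_0$. In each layer, draw the first row uniformly from $(0,1)$ and the second from $(-1,0)$, entrywise. Exactly one unit per layer is active for either sign of $\pi_t$. The preactivations in layer $D$ are therefore live, and have magnitude at most $|\pi_t|^D$.

In both cases $\gamma_k=O(|\pi_k|^D)$. The strong law of large numbers gives the lower limit. Part (a) with $\delta=k^{-2}$ and the Borel–Cantelli lemma give the upper limit.

(c) An arcsine variable on $[\alpha,\beta]\subset(0,\infty)$ can be written, with $\phi$ uniform on $[0,2\pi]$, as

$$\nu=\frac{\alpha+\beta}2+\frac{\beta-\alpha}2\cos\phi=\left|\frac{\sqrt\beta+\sqrt\alpha}2+\frac{\sqrt\beta-\sqrt\alpha}2e^{i\phi}\right|^2.$$

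Jensen's formula gives the classical identities $\mathbb E\log\nu=2\log\frac{\sqrt\alpha+\sqrt\beta}2$ and $\mathbb E\log|\nu-\lambda|=\log\frac{\beta-\alpha}4$ for $\lambda\in[\alpha,\beta]$. Subtracting,

$$\mathbb E\log\frac1{|1-\lambda/\nu|}=\log\frac{\sqrt\beta+\sqrt\alpha}{\sqrt\beta-\sqrt\alpha}\qquad(\alpha\le\lambda\le\beta). \tag{4}$$

Taking $[\alpha,\beta]=J$ gives $h(\mu_*)=h_*$. The arcsine density lies in $L^{3/2}$, and $|\nu-\lambda|^{-1/4}$ is uniformly bounded in $L^3(J)$. Hölder's inequality gives regularity.

(d) Draw $\lambda$ independently of the schedule, with $1/\lambda$ arcsine on $I$. By (4) and the moment bound just proved, $-\log|1-\eta\lambda|$ has mean $h_*$ and second moment at most some $C_I$, for every fixed $\eta\in I$. Thus $Z=-k^{-1}\log|\pi_k|$ satisfies $\mathbb EZ=h_*$ and $\mathbb EZ^2\le C_I$. By Cauchy–Schwarz,

$$h_*\le h_*-c+\sqrt{C_I\Pr(Z>h_*-c)}.$$

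Some fixed $\lambda\in J$ therefore has $\Pr(Z>h_*-c)\ge c^2/C_I$. Use this $\lambda$ in the examples of (b). □

### A.4 Analytic decisions

*Proof of Theorem 4.* Fix $P\in\mathcal P$, put $F(\theta,d,\eta)=P(\theta-\eta d)$, and write $\partial=\partial/\partial\eta$. The ring of analytic germs at a point is Noetherian. Near each point, some derivative $\partial^rF$ is therefore a combination of $F,\dots,\partial^{r-1}F$ with analytic coefficients. Differentiating gives such a relation for every larger $r$ on the same neighborhood.

By compactness, there are $r\ge1$ and $C_1\ge1$ such that

$$|\partial^rF|\le C_1S,\qquad S=\max_{j<r}|\partial^jF|,$$

on $[-R,R]^{2N}\times[0,\eta_+]$. Fix $(\theta,d)$ with $P(\theta)\neq0$. Then $|S'|\le C_1S$ almost everywhere, so $S(\eta')\le e^{C_1|\eta'-\eta|}S(\eta)$.

Partition $[0,\eta_+]$ into finitely many intervals of length at most $1/(4C_1)$. On each, choose $j<r$ attaining the maximum $S_0$ at the left endpoint. There $|\partial^{j+1}F|\le C_1e^{1/4}S_0$, so throughout the interval

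$$|\partial^jF|\ge S_0/2\ge\tfrac12e^{-C_1\eta_+}|P(\theta)|.$$

The one-dimensional sublevel estimate states that if $j\ge1$ and $|f^{(j)}|\ge A$ on an interval, then $\{|f|\le\zeta\}$ has measure $O_j((\zeta/A)^{1/j})$ there (see Carbery et al., 1999). For $j=0$, the set is empty when $\zeta<A$. Since the densities of the rates are bounded,

$$\Pr\bigl(|P(\theta-\eta d)|\le\zeta|P(\theta)|\bigr)\le C_2\zeta^{1/r}\qquad(0<\zeta\le1).$$

Integrating gives $\mathbb E|P(\theta)/P(\theta-\eta d)|^{1/(2r)}\le1+C_2$. Use this in place of (3), and stop the supermartingale when $(\theta_t,d_t)$ leaves the box. Finally, a nonzero analytic function vanishes only on a null set. Thus $\min_P|P(\theta_0)|$ exceeds some positive constant with probability at least $1-\delta$. □

### A.5 Held rates: upper bound

*Proof of Theorem 5.* Condition on the state $\theta$ at the start of a block. Prescribing the activation patterns for its first $j\le T$ steps makes the resulting iterate a polynomial curve $\Theta(\eta)$ with $\Theta(0)=\theta$. Including $j=0$, there are at most $(T+1)2^{TmU}$ such curves.

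For a prescribed pattern, the gradient has degree at most $2L-1$ in $\theta$. The degrees $n_j$ of the curves satisfy $n_1\le1$ and $n_{j+1}\le1+(2L-1)n_j$. Hence $P\circ\Theta$ has degree at most $\Delta=D(2L)^{T-1}$.

Let $Y=\max_\Theta|P(\theta)/P(\Theta(\eta))|^{s/\Delta}\ge1$. Applying the factorization behind (3) to each curve bounds its conditional mean by $(T+1)2^{TmU}M$. For every $t\le k$, the quantity $|P(\theta_0)/P(\theta_t)|^{s/\Delta}$ is at most the product of these variables over the $\lceil k/T\rceil$ blocks. Markov's inequality, a union bound over $\mathcal P$, and Lemma 1 finish the proof. □

### A.6 Held rates: lower bound

Write $w=(v,w_2,u)$. The *step $(x,y)$* denotes the mini-batch $\{\pm\sqrt2\,(x,y)\}$, with the mean of the half-squared errors as its loss. If $z=w\cdot x\ne0$, it acts by

$$a'=a-\eta(az-y)z,\qquad w'=w-\eta(az-y)\,a\,x. \tag{5}$$

A *word* is a finite sequence of steps. Every step below has $x\ne0$ and $\eta|y|\|x\|_2<1$, so (5) fixes the origin and has an invertible derivative there. Along any composition of these maps, each preactivation is therefore a nonzero polynomial in $\theta_0$. For every rate sequence and almost every $\theta_0$, the ReLU run thus follows (5) and has positive margin. The maps (5) commute with $\theta\mapsto-\theta$, so we may assume initially that $a+v>0$.

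For zero labels, the rate can be absorbed into the state. For any $\tau>0$, the step $(x,0)$ at rate $\eta$ acts on

$$\psi=\sqrt\eta\,\theta/\tau \tag{6}$$

as the step $(\tau x,0)$ at rate $1$. We construct a zero-label word under which the first two coordinates of $\psi$ converge quadratically. The network then tunes itself to the unknown rate, and one step almost annihilates $u$.

At rate $1$, the step $(xe_1,0)$ acts on $(a,v)$ by

$$\Psi_x(a,v)=\bigl(a(1-x^2v^2),\ v(1-x^2a^2)\bigr)$$

and leaves $w_2$ and $u$ unchanged.

**Lemma 2 (A superattracting word).** *If $a_*,v_*>0$ and $a_*\ne v_*$, some composition $F$ of fourteen maps $\Psi_x$ fixes $(a_*,v_*)$ and has zero derivative there.*

*Proof.* The maps commute with a sign change of either coordinate, so we first work with $(|a|,|v|)$. Put $A=x^2a^2$, $B=x^2v^2$, and $\rho=|a/v|$. Any $B>0$ can be chosen, and then $A=\rho^2B$. For $A,B\ne1$, the new ratio is $\rho|1-B|/|1-A|$. In the coordinates $(\log|a|,\log|v|)$, the derivative is

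$$\begin{pmatrix}1&-2B/(1-B)\\-2A/(1-A)&1\end{pmatrix}.$$

*Steering.* Suppose $\rho\ne1$, and let $\rho'>0$. The choice $B=(\rho+\rho')/(\rho(1+\rho\rho'))$ gives

$$1-A=\frac{1-\rho^2}{1+\rho\rho'},\qquad 1-B=-\frac{\rho'}{\rho}(1-A).$$

This step changes the ratio to $\rho'$ and multiplies $|v|$ by $|1-\rho^2|/(1+\rho\rho')$.

*Singular steps.* For $c>0$, put $\varphi(c)=c(1+2c)/(c+2)$. If $\rho^2=\varphi(c)$, we can choose $(A,B)=(c/(c+2),\,1/(1+2c))$. The derivative then has kernel spanned by $(1,c)$ and image spanned by $(1,-c)$. The new squared ratio is $c^3(c+2)/(1+2c)$.

*The word.* Step 1 steers from $\rho_*=a_*/v_*$ to $\rho^2=5/2=\varphi(2)$. Step 2 is singular with $c=2$. It leaves $\rho^2=32/5$ and the image direction $(1,-2)$.

For step 3, take $B\in[1/2,1)$ and $A=32B/5$, and put $\omega=(1-B)/(A-1)$. The new squared ratio is $32\omega^2/5$. The direction $(1,-2)$ maps to

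$$\left(\frac{1+3B}{1-B},\ \frac2{A-1}\right),$$

which has slope $c=2\omega/(1+3B)\in(0,2/11]$. At $B=1/2$, we have $32\omega^2/5=40/121>5/44=\varphi(c)$. As $B\to1$, we have $\omega\to0$ and $\varphi(c)\sim\omega/4$, so the inequality reverses. Choose $B$ giving equality.

Step 4 is singular with this $c$, and it annihilates the remaining direction. Its output ratio $\rho_4$ lies in $(0,1)$, since $c\le2/11$.

Steps 5–7 steer through $\rho_4\to\alpha\to1/\alpha\to\rho_*$, for some $\alpha>1$. Together they multiply $|v|$ by

$$\frac{1-\rho_4^2}{1+\rho_4\alpha}\cdot\frac{\alpha^2-1}{2}\cdot\frac{1-\alpha^{-2}}{1+\rho_*/\alpha}.$$

This tends to $0$ as $\alpha\downarrow1$ and to $\infty$ as $\alpha\to\infty$, so some $\alpha$ restores $|v|=v_*$. The seven steps map $(a_*,v_*)$ to $(\pm a_*,\pm v_*)$ with zero derivative. Performing them twice restores the signs. □

**Lemma 3 (Normalization).** *Let $E\subset\{\theta:a+v>0\}$ be compact, and let $V$ be a neighborhood of $(1,1,0,0)$. Some word maps $E$ into $V$ at every constant rate $\eta\in I$, and never increases $|u|$.*

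*Proof.* First use steps $(xe_1,y)$, which involve only $(a,v)$. With $p=a+v$ and $q=a-v$, they act by

$$p'=p(1-r),\qquad q'=q(1+r),\qquad r=\eta x(xav-y).$$

Fix $\zeta\in(0,1]$, and put $c=1/(2\eta_+)$. As $x\to0$, the two steps with labels $c/x$ and $-c/x$ together converge to multiplication by $1-\eta^2c^2$. The convergence is uniform on bounded sets and in $\eta\in I$. Enough such pairs, with $x$ sufficiently small, send all initial states into a compact subset of $\{0<p\le\zeta,\ |q|\le\zeta\}$.

Next repeat the step $(xe_1,x)$, with $x$ chosen so that $\beta=\eta x^2\le1/10$ on $I$. In the region $\{p>0,\ |q|\le\zeta,\ av\le1\}$, we have $r\in[-1/8,0]$ and $a^2+v^2\le3$. Also

$$1-a'v'=(1-av)\bigl[1-\beta(a^2+v^2)-\beta^2av(1-av)\bigr]\ge0,$$

so the region is invariant. In it, $p$ is nondecreasing, $p^2\le4+\zeta^2$, and $p'\ge p\,(1+\beta(1-p^2/4))$. After a uniform number of steps, $p\ge2-\zeta$. Since $\zeta$ is arbitrary, a word can send any compact subset of $\{a+v>0\}$ into any neighborhood of $(1,1)$.

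Now suppose $(a,v)\in[1/2,2]^2$. For $j\in\{2,3\}$ and a fixed small $x$, the step $(xe_j,0)$ multiplies $w_j$ by a factor in $[1/2,\,1-\eta_-x^2/4]$, where $\eta_-=\min I$. It keeps $(a,v)$ in $[1/4,2]^2$. Alternate such steps with a word returning $(a,v)$ to $[1/2,2]^2$, until $w_2$ and $u$ are sufficiently small. A final word brings $(a,v)$ close to $(1,1)$. □

*Proof of Theorem 6.* At rate $1$, the zero-label steps with inputs $(\tfrac12,-\tfrac12,0)$ and $(0,1,0)$ send

$$(1,1,0,0)\mapsto(\tfrac34,\tfrac34,\tfrac14,0)\mapsto\psi_*:=(\tfrac{45}{64},\tfrac34,\tfrac7{64},0). \tag{7}$$

Apply Lemma 2 with $(a_*,v_*)=(45/64,3/4)$. Near this point, $F$ takes an error $e$ to an error at most $C_0e^2$ in the maximum norm, for some $C_0\ge4$. Fix a sufficiently small radius $r_0\le1/(2C_0)$. Starting within $r_0$, the error after $j$ applications of $F$ is at most $2^{-2^j}/C_0$. The first coordinate $\psi_a$ then satisfies

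$$|1-\psi_a^2/a_*^2|\le2^{-2^j}. \tag{8}$$

*Synchronizing the rates.* Start at $\theta=(1,1,0,0)$, and repeat $(x_0e_1,0)$, where $\eta x_0^2\le1/2$ on $I$. Then $a=v>0$ throughout, and $A_i=\eta x_0^2a_i^2$ obeys $A_{i+1}=A_i(1-A_i)^2$. Thus

$$2\le1/A_{i+1}-1/A_i\le2+8A_i,$$

so $2iA_i\to1$ uniformly in $\eta\in I$. Take $\tau=1/(x_0\sqrt{2i})$ in (6). After $i$ steps, $\psi=\sqrt{2iA_i}\,(1,1,0,0)$.

Fix $i$ large, and append the two steps (7) with their inputs divided by $\tau$. By continuity, this word sends some neighborhood $V$ of $(1,1,0,0)$ to states with $\|\psi-\psi_*\|_\infty\le r_0$, for every $\eta\in I$. It leaves $u$ unchanged. Shrink $V$ so that $|u|\le\tau a_*/\sqrt2$ on it.

*One block.* Let

$$E=(K\cap\{a+v>0\})\ \cup\ \{\tau\psi/\sqrt\eta:\ \|\psi-\psi_*\|_\infty\le\tfrac14,\ \eta\in I\}.$$

This is a compact subset of $\{a+v>0\}$. Each block consists of the following parts.

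1. The word of Lemma 3 for $E$ and $V$, followed by the synchronizing word. Let their total length be $T_1$.
2. $j=\lfloor(T-T_1-1)/14\rfloor$ copies of $F$, with inputs divided by $\tau$.
3. Between one and fourteen steps $(e_3/(\tau a_*),0)$, filling the block.

A step in part 3 multiplies $u$ by $1-\psi_a^2/a_*^2$ and multiplies $a$ by $1-\psi_u^2/a_*^2$. For small $r_0$, the state stays within $1/4$ of $\psi_*$ during this part, and $|u|$ does not increase. The block therefore ends in $E$, and the next block may use any rate in $I$.

By (8), each block multiplies $|u|$ by at most $2^{-2^j}$. Set $T_0=T_1+14$, so that $j\ge(T-T_0)/14$. After $k/T$ blocks, the preactivations on the inputs of part 3 have magnitude $\sqrt2|u_k|/(\tau a_*)\le2^{-G}$. Only finitely many samples occur, independently of $k$ and $T$. The iterates are uniformly bounded, since fixed words act on compact sets.

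*The final sample.* At time $k$, both $|a_k|$ and $|v_k|$ lie between positive constants. Choose $\zeta=C_12^{-G}$, with $C_1$ a constant such that $\zeta|v_k|>|u_k|$. Consider a final update on the single sample $(e_3+\zeta e_1,1)$ or $(e_3-\zeta e_1,1)$.

The two preactivations $u_k\pm\zeta v_k$ have opposite signs. The inactive sample leaves $\theta_k$ unchanged. The active one changes $u$ by $\eta a_k(1-O(\zeta))$. Once $G$ exceeds a constant, the two results differ by more than $2c$ for a fixed $c>0$. For smaller $G$, the claim is vacuous after enlarging $C$.

The two samples have names of linear length that agree on every query $1^p$ with $2^{-p}\ge\zeta$. Give all other inputs identical names. A machine that makes no longer query to this sample returns the same output twice, and so cannot be correct on both instances. □

## B Additional results

### B.1 Random initial buffers

Optimizers with memory admit a second source of margins. Suppose the state $(\theta,\mathbf b)\in\mathbb R^{N'}$ evolves by

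$$\mathbf b'=\Lambda\mathbf b+G_t(\theta),\qquad\theta'=\alpha_t\theta-\Phi_t(\mathbf b'),$$

where $G_t$ and $\Phi_t$ are measurable and $\Lambda$ is diagonal. Assume that $\alpha_t$ and the entries of $\Lambda$ lie in $[\beta,1]$ for some $\beta>0$. Heavy-ball momentum and Adam, with positive decay parameters, have this form for every deterministic schedule.

**Proposition 1.** *Suppose all $N'$ initial coordinates are independent, with densities at most $\varrho$. Outside an event of probability $\delta$, every run whose state stays in $[-R,R]^{N'}$ satisfies*

$$\log(1/\gamma_k)\le D\bigl(N'k\log(1/\beta)+N'\log(2R\varrho)+H+\log(k+1)\bigr).$$

*Proof.* Each update is a composition of measurable shears and diagonal scalings. It is a bijection that multiplies volume by at least $\beta^{N'}$. At time $t\le k$, the density on the box is therefore at most $Q=(2R\varrho\beta^{-k})^{N'}$ times the uniform density. Lemma 1, applied to the uniform law, bounds by $2DQ\alpha$ the probability that the state is in the box and $|P(\theta_t)|<\alpha^D/R$. Take $\alpha=\delta/(2DQ|\mathcal P|(k+1))$ and a union bound. □

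Theorem 2 then applies. For Adam, the square root of the initial second moment is computed once and becomes one more argument of the norm gate in Appendix A.2.

### B.2 Concrete complexity illustrations

The optimal loss of margin is $h_*/\log2$ bits per step and ReLU layer. This is about $5.39$ bits for $\chi=1.1$, about $2.54$ bits for $\chi=2$, and exactly one bit for $\chi=9$. For $\chi=1+\varepsilon$, it is $\log_2(4/\varepsilon)+o(1)$ as $\varepsilon\to0$. The coefficient of $Dk$ in (2) is thus within $2+o(1)$ bits of the optimum for small perturbations.

## C Additional related work

Perturbing inputs to make sign tests decidable is the idea of controlled perturbation in computational geometry (Halperin and Shelton, 1998), and is related to smoothed analysis (Spielman and Teng, 2004). Here the data are left unchanged, and Theorem 6 shows that perturbing the initialization and the rate once is insufficient.

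Zhang and Cutkosky (2024) scale updates randomly to obtain stationarity guarantees in nonsmooth optimization. Bertoin et al. (2021) show empirically that the convention for $\sigma'(0)$ affects training at finite precision. Liang and Montúfar (2025) study chaotic large-step behavior of factorization dynamics related to (5).

Bounding small values of a polynomial through its linear factors is classical, as in Cartan's lemma. The Noetherian step in Appendix A.4 is a form of the Bautin-ideal method (Françoise and Yomdin, 1997). Our use of these tools is to compare each decision function with its own value one update earlier, so that the losses add over the run and the exponential degree of the whole trajectory never enters.
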